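# Strong Structural Controllability in Networks under Random Node and Edge Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader set tolerates any ℓ leak nodes exactly when it tolerates any ℓ non-forcing edges, and exactly when it tolerates any ℓ edge removals. This paper asks whether the equivalence persists when failures occur independently with a fixed probability $p\in(0,1)$. We minimize the number of leaders over all undirected $n$-node networks, requiring zero forcing to succeed with probability at least $1/2$. Random leaks and random non-forcing edges remain equivalent, and both require $pn+o(n)$ leaders. Under random edge removal, the minimum is $n^{2/3}$ up to a polylogarithmic factor whose exponent depends on $p$. The lower bounds hold for every topology. The upper bounds are attained by networks of maximum degree $O(\log^2 n)$ that succeed with probability at least $1-1/n$ at every failure rate up to $p$.

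## I. Introduction

A network is strong structurally controllable (SSC) if its leaders can steer it whatever the values of its nonzero edge weights. This happens precisely when the leaders form a zero forcing set of the graph [2], [3]. Questions about faults can therefore be studied through a coloring process.

Abbas [1] compares three kinds of faults: nodes that do not force (leaks), edges that carry no force, and edges that disappear. He shows that a leader set withstands every placement of ℓ faults of one kind if and only if it does so for the other two. For the first two kinds, this was proved earlier by Alameda, Kritschgau and Young [4].

A large network typically suffers many faults at unplanned locations. We therefore ask: *are the three models still interchangeable when faults are random, and how many leaders does each require in the best possible network?* The contributions are as follows.

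- On every graph, independent leaks and independent non-forcing edges at the same rate give the same distribution of the derived set (Section III).
- For a fixed rate $p\in(0,1)$ and success probability $1/2$, every large network needs at least $pn-\sqrt n$ leaders in these two models. Under edge removal it needs at least $n^{2/3}/(\ln n)^{C(p)}$ (Section IV).
- For fixed $p$, there are sparse networks with $pn+O((n\ln n)^{2/3})$ leaders for the first two models, and with $O((n\ln n)^{2/3})$ leaders for edge removal (Section V).

Thus, a vanishing fraction of leaders can keep a suitable network SSC after a random 99% of its links are lost. No network can do the same against a random 1% of leaks.

Earlier work on leaky forcing [4]–[7] and on topological perturbations of SSC networks [8] treats deterministic faults. Randomness has been studied in the initial set [9] and in the color change rule [10]. We are not aware of earlier bounds for the present problem.

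Our construction borrows from erasure coding. Zero forcing resembles peeling decoding [11], and our networks are banded as in spatially coupled codes [12], [13]. Their analysis uses a Poisson exploration in the spirit of [14]. The balance between band width and fluctuations that produces $n^{2/3}$ is familiar from finite-length heuristics for such codes [15], [16]. Those heuristics concern particular ensembles, whereas our lower bound covers all graphs. Its proof uses a statistically undetectable perturbation, a principle that Chatterjee [17] applies to lower bounds on fluctuations.

Section II fixes notation, and Section III introduces the random models. Section IV states the main result and proves the lower bounds. Section V constructs the networks, and Section VI concludes.

## II. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $\mathcal N(u)$ be the set of neighbors of $u$. The leader set is $S\subseteq V$, and $k=|S|$.

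### A. System Model and Graph Controllability

Let $\mathcal M(G)$ consist of the real symmetric matrices whose nonzero off-diagonal entries correspond exactly to the edges of $G$. The diagonal is unrestricted. The network is *SSC* if

$$\dot x=Mx+\sum_{i\in S}e_iu_i$$

is controllable for every $M\in\mathcal M(G)$. Here $e_i$ is the $i$th unit vector and $u_i$ is a scalar input.

### B. Network Controllability and Zero Forcing

Color $S$ black and the other nodes white. A black node with exactly one white neighbor may *force* that neighbor to become black. The final black set is the *derived set*, and $S$ is a *zero forcing set* if the derived set is $V$.

**Theorem 2.1** ([3]). *The network is SSC if and only if $S$ is a zero forcing set of $G$.*

In all variants below, an available force stays available until its target is black. Hence the derived set does not depend on the order of the forces. The following observation also holds in all of them.

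**Lemma 2.2.** *The derived set is $V$ if and only if some force is available from every black set $B$ with $S\subseteq B\ne V$.*

*Proof.* In a sequence of forces that colors $V$, the first force with target outside $B$ is available from $B$. Conversely, no force is available from the derived set. ∎

## III. Strong Structural Controllability under Random Failures

### A. Failure Models and the Design Problem

We randomize the three models of [1]. Faults are independent, and they are drawn after $G$ and $S$ have been chosen.

1. **Leak nodes (leak).** Each node, leader or not, is unable to force with probability $p$.
2. **Non-forcing edges (nf).** Each edge is unable to carry a force with probability $p$. Its ends remain neighbors.
3. **Removable edges (rem).** Each edge is deleted with probability $p$.

**Definition 1.** The *reliability* $\mathrm{Rel}_X(G,S,p)$ is the probability that the derived set is $V$ in model $X$. We write $k_X(n,p)$ for the least $|S|$ over all $n$-node graphs $G$ and leader sets $S$ with reliability at least $1/2$.

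By Theorem 2.1, $\mathrm{Rel}_{\rm rem}$ is the probability that the surviving network is SSC. It need not be monotone in $p$. For a triangle with one leader it equals $2p(1-p)^2$, while the other two reliabilities are zero.

### B. What Remains of the Equivalence

**Theorem 3.1.** *For every $G$ and $S$, the following hold.*

1. *At every rate $p$, the derived set has the same distribution under leaks and under non-forcing edges.*
2. *$\mathrm{Rel}_{\rm leak}=\mathrm{Rel}_{\rm nf}\le \mathrm{Rel}_{\rm rem}$.*
3. *If $S$ tolerates every set of at most ℓ leaks, then all three reliabilities equal $1-cp^{\ell+1}+O(p^{\ell+2})$ as $p\to0$, with the same $c\ge0$.*

*Proof.* 1) Fix an order of the nodes. Repeatedly take the first black node $u$ that has not yet been examined and has exactly one white neighbor $v$. Examine whether $u$ is a leak, or in the second model whether $uv$ is non-forcing. If it is not faulty, color $v$ black.

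No node is examined twice. No edge is examined twice either, because it could be examined from $v$ only if $u$ were white. In both models, a node whose examination reveals a fault can never force, so the procedure ends at the derived set. The two procedures are therefore the same function of a sequence of independent coins.

2) A force that avoids the faulty edges remains valid when those edges are deleted.

3) For $S\subseteq B\neq V$, let $F(B)$ be the set of edges $uv$ such that $u\in B$ and $\mathcal N(u)\setminus B=\{v\}$. Lemma 2.2 and the hypothesis give $|F(B)|\ge\ell+1$. In either edge model, a fault set that stops the process at $B$ contains $F(B)$. In either model, the fault set $F(B)$ leaves no force available from $B$. So the two models have the same fatal sets of size $\ell+1$, and no smaller ones. Part 1 covers leaks. ∎

The three models thus agree to leading order on a fixed network with rare faults. We next fix the rate and let the network grow.

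## IV. Separation of the Failure Models

### A. Main Result

**Theorem 4.1.** *Fix $p\in(0,1)$. There is a constant $C=C(p)$ such that, for all sufficiently large $n$,*

$$pn-\sqrt n\;\le\; k_{\rm leak}(n,p)=k_{\rm nf}(n,p)\;\le\; pn+34(n\ln n)^{2/3}, \tag{1}$$

$$\frac{n^{2/3}}{(\ln n)^{C}}\;\le\; k_{\rm rem}(n,p)\;\le\;34(n\ln n)^{2/3}. \tag{2}$$

*Each upper bound is attained by a connected network of maximum degree at most $C(\ln n)^2$ whose reliability, in the corresponding model, is at least $1-1/n$ at every failure rate in $[0,p]$.*

The equality in (1) follows from Theorem 3.1. For the lower bound in (1), the $n-k$ non-leaders must be forced by distinct non-leaks, so success requires at most $k$ leaks. By Chebyshev's inequality, there are fewer than $pn-\sqrt n$ leaks with probability at most $1/4$.

The rest of this section proves the lower bound in (2). At every moment, exactly $k$ black nodes have not yet forced. We perturb the process so that a few nodes temporarily display extra white neighbors. The perturbation is too slight to stop the process for long. However, it makes about $n/\sqrt k$ nodes miss their chance to force, up to logarithmic factors. Since at most $k$ nodes can do so, $k$ must be about $n^{2/3}$ or more.

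### B. A Perturbed Forcing Process

Put $q=1-p$. Assume that $\mathrm{Rel}_{\rm rem}(G,S,p)\ge1/2$, $n\ge5$ and $k\le n/2$. For larger $k$ there is nothing to prove.

We first make the nodes independent. For each $u$, let $R(u)$ contain each element of $\mathcal N(u)$ with probability $q$, independently over all *ordered* pairs. A black node $u$ may force when $R(u)$ has exactly one white element.

This model has the same reliability as edge removal. Indeed, run either process one force at a time. When $u$ becomes black, expose its links to the nodes that are then white. No pair of nodes is exposed twice, so both runs use fresh independent coins throughout. By Lemma 2.2, with probability at least $1/2$,

$$\text{every }B\text{ with }S\subseteq B\ne V\text{ contains a node }u\text{ with }|R(u)\setminus B|=1. \tag{3}$$

**Masks.** For a set $D$ with $|D|\ge2$, let $\nu_D$ be the law of a $q$-random subset of $D$ conditioned to have at least two elements. For $v\in D$, a *mask for $(D,v)$* is drawn as follows. Take the size $i$ of a sample from $\nu_D$, and then take a uniform $i$-subset of $D$ containing $v$. Masks have two properties.

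- **(M1)** If $v$ is uniform in $D$, the mask has law $\nu_D$, by symmetry.
- **(M2)** Any two given elements of $D\setminus\{v\}$ both lie in the mask with probability at least $q^3$. Indeed, each set $Q\ni v$ is drawn with probability $\nu_D(Q)|D|/|Q|\ge\nu_D(Q)$.

**Parameters.** Choose an integer $r=r(p)\ge2$ with $\Pr(\mathrm{Bin}(r,q)\le1)\le1/40$, and set

$$N=\lfloor n/2\rfloor,\qquad K=40k,\qquad H=\sum_{t=1}^n\frac1t,\qquad J=\big\lceil\log_{3/2}\big(2+\log_2(20n)\big)\big\rceil .$$

Each node $u$ independently draws $j_u$ uniformly from $\{r+1,\dots,r+J\}$. It also draws an independent $T_u\in\{1,\dots,n\}$ with $\Pr(T_u=t)=1/(tH)$. Put $\delta_u=1/(8\sqrt{T_u})$. All further random choices of a node use its own private randomness.

**The process.** Let $B_t$ be the black set after step $t$, with $B_0=S$, and let $D_t(u)=\mathcal N(u)\setminus B_t$. A node *shows* its mask while it wears one, and it shows $R(u)$ otherwise. Step $t=1,\dots,N$ has three parts.

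- **(a)** If some black node shows exactly one white node, the first such black node in a fixed order *acts*: it colors that white node black. Otherwise the step is *idle*.
- **(b)** A node $u\in B_{t-1}$ is *tested* if
$$|D_{t-1}(u)|=j_u+1,\qquad |D_t(u)|=j_u,\qquad |R(u)\cap D_{t-1}(u)|\ge2 .$$
If $u$ is tested and $R(u)\cap D_t(u)$ is a singleton $\{v\}$, then with probability $\delta_u$ it puts on a mask for $(D_t(u),v)$.
- **(c)** A node $u$ that put on a mask at step $t-T_u$ takes it off.

An act of a masked node need not be a legitimate force. This causes no difficulty, because (3) concerns all sets $B$.

Each node is tested at most once. The white nodes that it shows always include the white elements of $R(u)$. Hence, once it acts, it cannot be tested and never shows a white node again. So each node acts at most once, and

$$\text{after every step, exactly }k\text{ black nodes have not acted.} \tag{4}$$

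**Lemma 4.2.** *The expected number of nodes that act is at least $n/10$.*

*Proof.* Condition on all $j_u$ and $T_u$, and fix $t\le N$. Call a test of $u$ at step $\tau$ *critical* if $\tau<t\le\tau+T_u$. Define a comparison process by giving no masks at critical tests. In that process nobody is masked during part (a) of step $t$, and $|B_{t-1}|<n$. By (3), its step $t$ is idle with probability at most $1/2$.

In both processes, keep the following record at the start and during steps $1,\dots,t-1$.

- For each untested black node, record whether $R(u)$ has at least two white elements. If it does not, record its set of white elements.
- At a non-critical test, record the white elements of $R(u)$ and the mask, if there is one.
- At a critical test, record only the set of white nodes shown immediately after the test.

A mask from a critical test stays on through part (a) of step $t$. The record therefore determines all acts up to and including step $t$, by the same rule in both processes.

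An initial segment of the record fixes the black sets so far. The event of observing that segment is thus an intersection of events, each involving the randomness of a single node. For an untested black node with at least two white elements, the only condition is that $R(u)$ currently has at least two white elements. In both processes, these white parts are therefore conditionally independent with laws $\nu_D$, where $D$ is the node's current set of white neighbors in $G$. The sets $R(u)$ of white nodes are unconditioned. It follows that the next entry of the record has the same conditional law in both processes, unless it comes from a critical test.

Consider a critical test of $u$ at step $\tau$, and write $D=D_\tau(u)$. Let $h$ be the conditional probability that $R(u)\cap D$ is a singleton. This requires $R(u)\cap D_{\tau-1}(u)$ to be a pair containing the newly colored node. Hence $0<h\le2/(j_u+1)\le1/2$.

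In the comparison process, the entry is a uniform singleton with probability $h$, and a sample from $\nu_D$ otherwise. By (M1), the same description holds in the perturbed process with $h$ replaced by $(1-\delta_u)h$. The relative entropy of the perturbed entry with respect to the comparison entry is at most their $\chi^2$-divergence,

$$\frac{(\delta_uh)^2}{h(1-h)}\le\delta_u^2 .$$

Let $\Delta_t$ be the relative entropy of the entire perturbed record with respect to the comparison record. By the chain rule, $\Delta_t$ is at most the expected sum of $\delta_u^2$ over critical tests. This expectation is taken in the perturbed process, which does not depend on $t$. A test of $u$ is critical for at most $T_u$ values of $t$, so

$$\sum_{t=1}^N\Delta_t\le\sum_uT_u\delta_u^2=\frac n{64}.$$

By Pinsker's inequality, step $t$ of the perturbed process is idle with probability at most $1/2+\sqrt{\Delta_t/2}$. By Cauchy–Schwarz, the expected number of idle steps is at most $N/2+\sqrt{Nn/128}\le3N/4$. Finally, $N/4\ge n/10$. ∎

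### C. Nodes That Never Act

The *$u$-free run* is the perturbed process, with the same randomness, in which $u$ is forbidden to act. Its black sets are independent of all the randomness of $u$, including $R(u)$. They agree with the black sets of the actual run until $u$ acts.

In the $u$-free run, let $b_u$ be the step at which $u$ becomes black. Set $b_u=0$ for leaders and $b_u=\infty$ if $u$ stays white. Let $D^u_t$ be the set of white neighbors of $u$ in $G$ after step $t$ of that run. Call $u$ *quick* if

$$b_u\le N\qquad\text{and}\qquad |D^u_{\min(b_u+K,N)}|\le r .$$

**Lemma 4.3.** *The expected number of quick nodes is at least $n/16$.*

*Proof.* If $u$ acts at step $t$, call $t-b_u$ its delay. By (4), the delays sum to at most $kN$. So at most $kN/K\le n/80$ nodes act with delay greater than $K$.

Suppose that $u$ acts with delay at most $K$ but is not quick. Then $D^u_{\min(b_u+K,N)}$ has more than $r$ elements, and at most one of them lies in $R(u)$. This set is independent of $R(u)$, so the event has probability at most $1/40$. By Lemma 4.2, the expected number of quick nodes is at least

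$$\frac n{10}-\frac n{80}-\frac n{40}=\frac n{16}.\qquad∎$$

**Lemma 4.4.** *Condition on the black sets of a $u$-free run in which $u$ is quick. The probability that $u$ never acts in the actual run is at least*

$$g=\frac{q^5p^{\,r+J}}{16JH\sqrt K}.$$

*Proof.* Suppose first that $|D^u_{b_u}|\le r+J$. With probability at least $p^{r+J}\ge g$, the set $R(u)$ misses $D^u_{b_u}$, and then $u$ never acts.

Otherwise, for $r\le j\le r+J$, let $\sigma_j$ be the step at which $|D^u_t|$ drops from $j+1$ to $j$. Let $w_j$ be the node colored at that step. Then

$$b_u<\sigma_{r+J}<\dots<\sigma_r\le\min(b_u+K,N).$$

Put $x_j=\sigma_r-\sigma_j+1$, so that $x_r=1$ and $x_j\le K$. We claim that some $j\in\{r+1,\dots,r+J\}$ satisfies

$$\frac{x_{j-1}}{x_j^{3/2}}\ge\frac1{2\sqrt K}. \tag{5}$$

To see this, let $y_j=2+\log_2(K/x_j)\ge2$. Failure of (5) is equivalent to $y_j<\frac23y_{j-1}$. Failure for every $j$ would give $y_{r+J}<(2/3)^J(2+\log_2K)\le1$, a contradiction.

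Fix such a $j$ and two elements of $D^u_{\sigma_r}$. Consider the event that

1. $j_u=j$;
2. $\sigma_{j-1}\le\sigma_j+T_u\le\sigma_r$;
3. of the $j+1$ neighbors that are white just before step $\sigma_j$, the set $R(u)$ contains exactly $w_j$ and $w_{j-1}$;
4. at step $\sigma_j$, node $u$ puts on a mask containing the two fixed elements.

Condition 2 allows $x_{j-1}$ values of $T_u$, each at most $x_j$. Under conditions 1 and 3, node $u$ does not act up to step $\sigma_j$. It is tested at that step, and its remaining white element is $w_{j-1}$. By (M2) and (5), the event has probability at least

$$\frac1J\cdot\frac{x_{j-1}}{x_jH}\cdot q^2p^{\,j-1}\cdot\frac{q^3}{8\sqrt{x_j}}\;\ge\; g .$$

On this event, $u$ shows at least two white nodes for as long as it is masked. When the mask comes off, $w_{j-1}$ is already black, so $R(u)$ has no white element. Hence $u$ never acts. ∎

*Proof of the lower bound in (2).* A quick node that never acts is black at the end of the actual run. By (4) and Lemmas 4.3 and 4.4, we have $k\ge gn/16$. Equivalently,

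$$k^{3/2}\ge\frac{q^5p^{\,r+J}}{256\sqrt{40}\,JH}\;n .$$

Since $J=O(\ln\ln n)$ and $H=O(\ln n)$, the coefficient of $n$ is at least $(\ln n)^{-C}$ for some $C=C(p)$ and all large $n$. ∎

## V. Construction of Resilient Networks

### A. A Banded Random Network

One construction gives both upper bounds. Take $s=1$ for edge removal and $s=1-p$ for leaks. Throughout this section, $n$ is sufficiently large in terms of $p$. Put

$$L=\ln n,\qquad W=n^{2/3}L^{-1/3},\qquad \lambda=3\sqrt{L/W},\qquad \theta=\frac{81L^2}{(1-p)W},$$

$$\rho=\frac{1+10\lambda}{s},\qquad b=\Big(1-\frac1\rho\Big)n+WL,\qquad k=\lceil b+2WL\rceil+1 .$$

We have $\lambda^2W=9L$, $WL=(nL)^{2/3}$ and $\lambda n=3(nL)^{2/3}$. Since $1-1/\rho\le1-s+10\lambda$,

$$k\le(1-s)n+34(nL)^{2/3}. \tag{6}$$

Let $V=\{1,\dots,n\}$ and $S=\{1,\dots,k\}$. Define

$$\alpha_u=e^{(b+u/\rho)/W},\qquad \beta_v=e^{-v/W},\qquad m_0=\sum_{v=k+1}^n\beta_v .$$

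Using $n-k\ge W$ and $m_0\le We^{-k/W}$, we obtain

$$\alpha_u\beta_u\ge n\ \ (u\in V),\qquad \alpha_1m_0\le\frac1n,\qquad \beta_v\le\frac{2m_0}W\ \ (v>k). \tag{7}$$

Call a pair $(u,v)$ *admissible* if $u<v$, $v>k$ and $\alpha_u\beta_v\le\theta$. The random graph $\mathbf G$ contains each admissible pair as an edge with probability $\alpha_u\beta_v$, independently.

**Theorem 5.1.** *Let $q\in[1-p,1]$. Draw $\mathbf G$, retain each edge with probability $q$, and make each node a leak with probability $1-s$, all independently. For $n$ sufficiently large in terms of $p$, the derived set of $S$ is $V$ with probability at least $1-n^{-7}$.*

### B. Exploring the Network

Partition $(0,m_0]$ into intervals $I_v$ of length $\beta_v$, one for each $v>k$. Give each node $u$ an independent Poisson process $\Pi_u$ of rate $q\alpha_u$ on $(0,m_0]$.

For an admissible pair $(u,v)$, put $y=q\alpha_u\beta_v$. Toss an extra independent coin with success probability $1-(1-y)e^y\in[0,y^2]$. Declare $uv$ a retained edge if $\Pi_u$ meets $I_v$ or the coin succeeds. These events are independent and have probability exactly $y$, as required.

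Call $u$ *usable* if it is not a leak and none of its coins $(u,v)$ with $v>u$ succeeds. Usability is independent across nodes and independent of the Poisson processes. Summing a geometric series gives

$$\Pr(u\text{ is usable})\ge s\big(1-\theta^2(W+1)\big)\ge s(1-\lambda). \tag{8}$$

The exploration maintains a set $U$, initially $(0,m_0]$, that contains $I_v$ for every white node $v$. Let $m$ be its total length.

- The set $U$ shrinks continuously. We always delete from the right end of the part of $U$ that lies in intervals of black nodes.
- A usable node $u$ *fires* at the first moment when $\Pi_u$ has exactly one point in $U$. Nodes that fire at the start do so in order of index.
- If that point lies in $I_v$ and $v$ is white, then $u$ *hits* $v$, and we color $v$ black.

The exploration stops when no firing is pending and nothing more can be deleted. We will verify afterwards that, with high probability, every hit is a valid force.

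**Firing levels.** Condition on the usable nodes and on the number of points of each process. Expose a point only when it leaves $U$ or its node fires. Given the past, the unexposed points are independent and uniform in $U$. Each therefore leaves at rate $1/m$ per unit decrease of $m$, whatever the shape of $U$. Until a node fires, its count thus decreases independently of everything else, exactly as it would if $U=(0,m]$. The point exposed at a firing is uniform in $U$.

Consequently, the exploration has the same law as the following simulation. Draw independent copies $\Pi'_u$ of the Poisson processes. Let $Y_u$ be the second smallest point of $\Pi'_u$, or $m_0$ if it has fewer than two points. Each usable $u$ with $\Pi'_u\neq\emptyset$ fires when $m$ reaches $Y_u$, at a fresh uniform point of $U$.

**A common clock.** We generate these uniform points from an independent Poisson process of unit intensity on $(0,m_0]\times(0,\infty)$. Keep a clock $a$, initially zero. At each firing, take the point in $U\times(a,\infty)$ with the smallest second coordinate. Use its first coordinate as the uniform point, and advance the clock to its second coordinate.

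By memorylessness, the advance caused by $u$ is $\eta_u/Y_u$, where $\eta_u$ is a standard exponential variable independent of the past and of the chosen location. The exploration uses only the locations. Assign fresh exponentials to nodes that never fire. The $\eta_u$ are then independent of each other, of the processes $\Pi'_u$, and of usability.

Let $\xi_v$ be the smallest second coordinate of a point above $I_v$. The $\xi_v$ are independent exponential variables with rates $\beta_v$. Since $I_v\subseteq U$ while $v$ is white, node $v$ is hit exactly when the clock reaches $\xi_v$. Define

$$A(m)=\sum_u\frac{\eta_u}{Y_u}\,\mathbf 1[u\text{ usable},\ \Pi'_u\ne\emptyset,\ Y_u\ge m],\qquad \Phi(a)=\sum_{v>k}\beta_v\,\mathbf 1[\xi_v>a].$$

If the exploration reaches level $m$, then after all firings at that level the clock reads $A(m)$. The white intervals then have total length $\Phi(A(m))$. We do not need $A$ and $\Phi$ to be independent.

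**Lemma 5.2.** *For each fixed $m\in[\beta_n,m_0]$ and each fixed $a>0$,*

$$\Pr\big(mA(m)<(1+5\lambda)W\big)\le n^{-9},\qquad \Pr\big(a\Phi(a)>(1+2\lambda)W\big)\le3n^{-9}.$$

*Proof.* We use the following fact twice: the sum of a nonnegative unimodal function over consecutive integers differs from the corresponding integral by at most its maximum.

For $\gamma=q\alpha_u$,

$$\mathbb E\,\frac{\mathbf 1[\Pi'_u\neq\emptyset,\ Y_u\ge m]}{Y_u}=\int_m^{m_0}\gamma^2e^{-\gamma y}\,dy+\gamma e^{-\gamma m_0}=\gamma e^{-\gamma m}.$$

By (7), $\alpha_1m\le1/n$ and $\alpha_nm\ge n$. Hence

$$\sum_{u=1}^nq\alpha_um\,e^{-q\alpha_um}\ge\rho W\big(e^{-q\alpha_1m}-e^{-q\alpha_nm}\big)-1\ge\rho W-2 .$$

Together with (8), this gives $\mu:=\mathbb E[mA(m)]\ge(1+8\lambda)W$.

The summands $Z_u$ of $mA(m)$ are independent and nonnegative. They satisfy $\mathbb EZ_u^2\le2\,\mathbb EZ_u$, because $\mathbb E\eta_u^2=2$ and $m/Y_u\le1$ on the indicated event. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

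$$\mathbb Ee^{-\lambda mA(m)}\le e^{-\lambda\mu+\lambda^2\mu}.$$

Markov's inequality now yields

$$\Pr\big(mA(m)\le(1-2\lambda)\mu\big)\le e^{-\lambda^2\mu}\le n^{-9}.$$

The first bound follows because $(1-2\lambda)(1+8\lambda)\ge1+5\lambda$ for large $n$.

For the second bound, let $f(x)=e^{-(1-\lambda)x}-e^{-x}$. This function is nonnegative, unimodal and at most $1$. By independence,

$$\ln\mathbb Ee^{\lambda a\Phi(a)}\le\sum_{v>k}f(a\beta_v)\le1+W\int_0^\infty\frac{f(x)}x\,dx=1-W\ln(1-\lambda)\le1+W(\lambda+\lambda^2).$$

Markov's inequality bounds the probability by $e^{1-\lambda^2W}\le3n^{-9}$. ∎

*Proof of Theorem 5.1.* Let $m_i=m_0(1+\lambda)^{-i}$ and $a_i=(1+5\lambda)W/m_i$ for $i\ge0$. Since $\ln(m_0/\beta_n)\le L+n/W$, fewer than $n$ indices satisfy $m_i\ge\beta_n$. With probability at least $1-n^{-7}$, the following hold for all these indices, all $u$, and all $v>k$:

$$A(m_i)\ge a_i,\qquad a_i\Phi(a_i)\le(1+2\lambda)W,\qquad q\alpha_uY_u\le9L,\qquad \beta_v\xi_v\le9L. \tag{9}$$

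Indeed, Lemma 5.2 covers the first two inequalities. Each instance of the third fails with probability at most $(1+9L)n^{-9}$, and each instance of the fourth fails with probability $n^{-9}$. Assume (9).

*Every non-leader is hit.* If the exploration stopped with a white node left, its final level $m\ge\beta_n$ would satisfy $m=\Phi(A(m))$. Choose $i$ with $m_{i+1}<m\le m_i$. Both $A$ and $\Phi$ are nonincreasing, so

$$\Phi(A(m))\le\Phi(a_i)\le\frac{1+2\lambda}{1+5\lambda}\,m_i<m_{i+1}<m,$$

a contradiction.

*When $u$ hits $v$, all of the nodes $1,\dots,u$ are already black.* The hit occurs at level $m=Y_u$. By (7) and (9), every node $w$ that is white just before the hit satisfies

$$\beta_w\le m\le\frac{9L}{q\alpha_u}<\frac n{\alpha_u}\le\beta_u .$$

Thus $w>u$. In particular, $v>u$.

*The pair $(u,v)$ is admissible.* We first show that $\beta_v\le9Lm/W$. For $m=m_0$, this follows from (7). Otherwise, choose $i$ with $m_{i+1}\le m<m_i$, and note that $m_i>m\ge\beta_n$. Node $v$ was still white after the firings at level $m_i$. Hence $\xi_v\ge A(m_i)\ge a_i\ge W/m$, and (9) gives the claim. Therefore

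$$\alpha_u\beta_v\le\frac{9L}{qm}\cdot\frac{9Lm}{W}\le\theta .$$

These three properties concern only the sequence of hits. They therefore also hold, with probability at least $1-n^{-7}$, in the original exploration driven by the $\Pi_u$.

In that exploration, suppose that $u$ hits $v$. Node $u$ is black and is not a leak. The pair $uv$ is a retained edge, because it is admissible and $\Pi_u$ meets $I_v$. Any other white neighbor $w$ of $u$ would satisfy $w>u$. Since $u$ is usable, that edge would give a second point of $\Pi_u$ in $I_w\subseteq U$, which is impossible at a firing. So every hit is a valid force. ∎

### C. Fixing One Network

*Proof of the upper bounds in Theorem 4.1.* Summing geometric series shows that each node of $\mathbf G$ has expected degree at most $\theta(W+1)+\theta(\rho W+1)=O(L^2)$. By Chernoff's bound, the maximum degree is $O(L^2)$ with probability $1-o(1)$.

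For edge removal, take $s=1$. Choose at most $n^3+1$ values of $q$ in $[1-p,1]$ so that every point of that interval is within $n^{-3}$ of one of them. Apply Theorem 5.1, Markov's inequality and a union bound. With probability $1-o(1)$, the graph $\mathbf G$ has reliability at least $1-1/(2n)$ at all the chosen values. Fix such a graph that also satisfies the degree bound.

Changing $q$ by at most $n^{-3}$ changes the law of the retained edges by at most $|E|n^{-3}\le1/(2n)$ in total variation. The reliability is therefore at least $1-1/n$ at every failure rate in $[0,p]$.

For leaks, take $s=1-p$ and $q=1$, and fix a graph in the same way. Lowering the leak rate can only increase its reliability. By Theorem 3.1, the same graph works for non-forcing edges.

In both cases, (6) gives the stated number of leaders. Finally, join the leaders by a path. These edges affect no force. They make the graph connected, because every non-leader is linked to a leader by a chain of forces. ∎

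## VI. Conclusion

Under independent faults at a fixed rate $p\in(0,1)$, leaks and non-forcing edges remain interchangeable, and the best networks need $pn+o(n)$ leaders against them. Edge removal needs only $n^{2/3+o(1)}$ leaders, and no topology achieves a smaller exponent. The difference arises because a fault of the first two kinds uses up a node's only chance to force. A node that loses an edge can often force another neighbor instead.

The proofs leave a polylogarithmic gap in (2), and the networks are obtained by the probabilistic method. It remains to close the gap, to find explicit networks, and to treat failure rates that tend to zero as the network grows.
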